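# The Price of Covariance Scheduling: Tight Error Floors for MPPI and CoVO-MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model Predictive Path Integral control (MPPI) improves a control sequence by averaging Gaussian samples. CoVO-MPC accelerates it by recomputing the sampling covariance from the Hessian at every step. On strongly convex costs that are not quadratic, each update can carry an error that survives infinite sampling. We determine how far this error can accumulate.

With temperature $\lambda$, dimension $d$ and any fixed covariance, the limiting cost gap is at most $\lambda d$. We find the worst-case distance to the optimum up to an additive term independent of $d$. A changing covariance can turn the error into a steady drift. For costs with large condition number $\kappa$ and covariances with condition number at most $K$, where $K\ge2$, the worst-case long-run gap is $\Theta(\kappa K\lambda d)$. For CoVO-MPC it is $\Theta(\kappa^{3/2}\lambda d)$. This last bound is attained on an attracting cycle, which persists under a receding horizon and with a sample size independent of $\kappa$.

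## 1 Introduction

Sampling-based Model Predictive Control (MPC) replaces a nonlinear solver with parallel rollouts. Its standard form, MPPI (Williams et al., 2016), perturbs a nominal control sequence with Gaussian noise and returns a softmax average of the samples. Yi et al. (2024) proved that this update contracts on quadratic costs. They derived a covariance proportional to the inverse square root of the Hessian, and their algorithm CoVO-MPC recomputes it at every step. For $\beta$-strongly convex costs, their Theorem 4 bounds one update by a contraction term plus an error $O(\sqrt\lambda/\beta)$. This suggests that the iterates settle near the optimum.

Two questions remain. The first is how far the error term can be improved. The second is whether the long-run guarantee for a fixed covariance extends to a covariance that keeps changing. We answer both with matching upper and lower bounds.

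- **Fixed covariance.** For every covariance, we give a formula for the worst-case limiting error, exact up to a dimension-free additive term. The limiting cost gap is at most $\lambda d$, whatever the conditioning of the cost or the covariance.
- **Scheduled covariance.** Alternating between *any* two non-proportional covariances produces a gap of order $\kappa$ on some cost, from every initialization. Over all schedules with condition number at most $K$, the worst-case gap is $\Theta(\kappa K\lambda d)$.
- **CoVO-MPC.** The rule $\Sigma\propto(\nabla^2J)^{-p}$ has worst-case gap $\Theta(\kappa^{1+p}\lambda d)$ for every $p>0$. Thus CoVO-MPC ($p=1/2$) can be worse than isotropic MPPI ($p=0$) by a factor of order $\kappa^{3/2}$, at the same temperature and sampling volume.

The gain from covariance design on quadratic costs therefore comes with a worst-case loss on strongly convex costs, and we determine the order of that loss.

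## 2 Preliminaries and Related Work

**Notations.** A control sequence $U=(u_1,\dots,u_H)$ with $u_h\in\mathbb R^m$ has dimension $d=mH$. We write $\|z\|_M^2=z^\top Mz$ and $x_-=\max(-x,0)$. A covariance $\Sigma\succ0$ has eigenvalues $\sigma_i^2$ and condition number $\operatorname{cond}\Sigma=\sigma_{\max}^2/\sigma_{\min}^2$.

The class $\mathcal F(\beta,L)$ consists of the $\beta$-strongly convex functions with $L$-Lipschitz gradient. We call its members costs of condition number $\kappa=L/\beta$. The minimizer of a cost $J$ is $U^*$, and $J^*=J(U^*)$.

### 2.1 Error Bounds for MPPI

Homburger et al. (2025) find the asymptotic order of the MPPI bias. Lei et al. (2026) bound it for general sampling distributions and derive closed-loop guarantees. Fazlyab et al. (2026) identify fixed-covariance MPPI with preconditioned gradient descent on a smoothed cost.

The closest result on repeated updates is by Fiedler and Borghi (2026), building on Fornasier et al. (2026). They prove semi-global convergence with a fixed covariance, including on nonconvex costs. Under local strong convexity and at low temperature, their error is of order $\sqrt{\lambda d/\beta}$. This is also the standard bound on the distance between the mean and mode of a strongly log-concave density (Durmus and Moulines, 2019). These results do not identify the sharp constant or the effect of a changing covariance.

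### 2.2 Changing Covariances and Ratchet Effects

Besides CoVO-MPC, Schramm et al. (2026) and Aoyama et al. (2026) shape samples using Hessians, and Xue et al. (2025) anneal the covariance. We know of no earlier lower bound on the error caused by scheduling itself.

Several earlier ideas inform our proofs. Osher et al. (2023) view a softmax average as an approximate proximal step. Constructing worst cases by making a convexity inequality tight is the method of performance estimation (Taylor et al., 2017). Periodic forcing that produces directed motion is familiar from Brownian ratchets (Reimann, 2002). Reddi et al. (2018) exploit a related effect to make Adam fail, using a varying sequence of losses. In our examples the loss is fixed, and no sampling noise is needed.

## 3 Problem Formulation

Let $J(U)$ be the total cost after eliminating the states. MPPI draws $N$ samples from $\mathcal N(U,\Sigma)$ and averages them with weights proportional to $e^{-J/\lambda}$. As $N\to\infty$, its output converges to

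$$
\mathcal T_\Sigma(U)=\frac{\mathbb E[Xe^{-J(X)/\lambda}]}{\mathbb E[e^{-J(X)/\lambda}]},\qquad X\sim\mathcal N(U,\Sigma).
$$

We study repeated updates on one cost $J\in\mathcal F(\beta,L)$:

$$
U_{t+1}=\mathcal T_{\Sigma_t}(U_t),\qquad G_t=J(U_t)-J^*. \tag{1}
$$

We also write $\underline G=\liminf_{T}\frac1T\sum_{t<T}G_t$. For twice differentiable costs, we consider the Hessian rules

$$
\Sigma_t=\mathbf C_p(\nabla^2J(U_t)),\qquad \mathbf C_p(D)=\alpha^{1/d}(\det D)^{p/d}D^{-p}. \tag{2}
$$

Every such covariance has determinant $\alpha$. Isotropic MPPI is $p=0$, and CoVO-MPC is $p=1/2$. Section 5 adds the receding horizon and finite $N$.

## 4 Main Theoretical Results

How close to the optimum does (1) settle, and how does the answer depend on the schedule? Section 4.1 treats a fixed covariance, Section 4.2 arbitrary schedules, and Section 4.3 the rules (2). The proofs are in Appendix A.

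### 4.1 Sharp Error for a Fixed Covariance

Define

$$
\mathcal E(\Sigma)=\lambda\sum_{i=1}^d\Big(\sqrt{L+\lambda/\sigma_i^2}-\sqrt{\beta+\lambda/\sigma_i^2}\Big)^2\le\lambda d\big(\sqrt L-\sqrt\beta\big)^2 .
$$

**Theorem 1.** *For $J\in\mathcal F(\beta,L)$, the map $\mathcal T_\Sigma$ contracts in $\|\cdot\|_{\Sigma^{-1}}$ with factor $(1+\beta\sigma_{\min}^2/\lambda)^{-1}$. Its fixed point $U_\Sigma$ satisfies $J(U_\Sigma)-J^*\le\lambda d$. Moreover, for every $\Sigma\succ0$,*

$$
\sqrt{\frac{\mathcal E(\Sigma)}{\beta L}}-5\kappa\sqrt{\frac\lambda\beta}\;\le\;\sup_{J\in\mathcal F(\beta,L)}\|U_\Sigma-U^*\|\;\le\;\sqrt{\frac{\mathcal E(\Sigma)}{\beta L}} .
$$

For $L>\beta$ and variances bounded away from zero, the main term grows like $\sqrt d$, while the additive term does not depend on $d$. The formula is thus asymptotically exact, including its constant. In particular, the constant in the error term of Yi et al. (2024, Theorem 4) must grow like $\sqrt d$. The lower bound comes from a quadratic cost with a soft cone constraint.

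The proof also applies with $\Sigma^{-1}=0$. It then shows that $\sqrt{\lambda d}\,(\beta^{-1/2}-L^{-1/2})$ is the asymptotically sharp bound on the distance between the mean and mode of $e^{-J/\lambda}$.

### 4.2 Error Amplification by Scheduling

We first bound the effect of any schedule, adaptive or not.

**Theorem 2.** *Suppose that $\operatorname{cond}\Sigma_t\le K$ for all $t$, and put $\Phi=\frac12K(\sqrt\kappa-1)^2\lambda d$. Then*

$$
G_{t+1}-\Phi\le\frac{G_t-\Phi}{1+\beta\sigma_{\min}^2(\Sigma_t)/\lambda}.
$$

*Hence $\limsup_tG_t\le\Phi$ if $\inf_t\sigma_{\min}(\Sigma_t)>0$. If $\lambda\le\beta\sigma^2_{\min}(\Sigma_t)$ for all $t$, then also $\limsup_tG_t\le2\lambda d$.*

The level $\Phi$ exceeds the fixed-covariance guarantee by a factor of order $\kappa K$. The next theorem shows that both factors are necessary.

**Theorem 3.**

*(a) If $\Sigma_t=c_t\Sigma$ with $c_t>0$ and $\sum_tc_t=\infty$, then*

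$$
\limsup_{T}\frac{\sum_{t<T}c_tG_{t+1}}{\sum_{t<T}c_t}\le\lambda d.
$$

*(b) Let the schedule alternate between two non-proportional covariances. There are $c,\kappa_0>0$, depending only on the pair, such that for every $\kappa\ge\kappa_0$ some cost of condition number $\kappa$ has $\underline G\ge c\kappa\lambda$ from every $U_0$.*

*(c) There are absolute constants $c,C>0$ with the following property. Let $d$ be even, $\kappa,K\ge2$ and $\kappa K\ge C$. There are a cost of condition number $\kappa$ and two covariances, with equal determinants and condition numbers at most $K$, whose alternation gives*

$$
\underline G\ge c\,\kappa K\lambda d\qquad\text{from every }U_0.
$$

Part (c) includes the initialization $U_0=U^*$. Either covariance used alone gives a limiting gap of at most $\lambda d$.

The mechanism is visible in the cost $f(x)+\frac\beta2y^2$, where $f$ penalizes negative $x$ more than positive $x$. The two covariances have different biases in $x$, so $x$ oscillates between two values $\xi_0$ and $\xi_1$. A move in $x$ drags $y$ along the regression slope $s_i$ of the current covariance. Each round trip therefore displaces $y$ by $(s_0-s_1)(\xi_1-\xi_0)$. Only the weak force $\beta y$ opposes this drift, and a small variance in $y$ weakens its effect further.

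### 4.3 The Error Floor of Hessian-based Covariance Design

Under (2), the schedule can no longer be chosen separately from the cost. Moreover, every fixed point of (1)–(2) is a fixed point of some $\mathcal T_\Sigma$, so its gap is at most $\lambda d$. We construct a cost whose own Hessian sustains an oscillation.

**Theorem 4.** *Fix $p>0$. On every twice differentiable cost of condition number $\kappa$, the iteration (1)–(2) satisfies*

$$
\limsup_tG_t\le\tfrac12\kappa^{1+p}\lambda d .
$$

*Conversely, there are $c,\kappa_0>0$, depending only on $p$, with the following property. For all $\kappa\ge\kappa_0$, $H\ge1$ and $\lambda,\alpha>0$, there is a $C^\infty$ stage cost $j:\mathbb R^2\to\mathbb R$ of condition number $\kappa$ such that, for $J(U)=\sum_{h=1}^Hj(u_h)$, the iteration has a locally exponentially attracting orbit of period two on which*

$$
G_t\ge c\,\kappa^{1+p}\lambda d .
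$$

For CoVO-MPC the sharp exponent is therefore $3/2$. The exponent is discontinuous at $p=0$: isotropic sampling has exponent $0$, while every $p>0$ has exponent greater than $1$.

## 5 Consequences for the CoVO-MPC Algorithm

The full algorithm (Yi et al., 2024, Algorithm 1) performs one $N$-sample update, executes the first input, and shifts the sequence. We take the shift to repeat the last input, so that it maps $(u_1,\dots,u_H)$ to $(u_2,\dots,u_H,u_H)$. The running cost $j(u)$ of Theorem 4 does not depend on the state, so every planning problem has the same total cost.

**Corollary 5.** *The orbit in Theorem 4 remains an attracting orbit when the shift is included. It has a point $\bar U$, with sampling covariance $\bar\Sigma$, for which the following holds. For every integer $k\ge1$ there are $r,C>0$, depending only on $p,H,k$, such that if $\|U_0-\bar U\|_{\bar\Sigma^{-1}}\le r$, then with probability at least $1-CT/N^k$ each of the first $T$ executed inputs $u$ satisfies*

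$$
j(u)-\min j\ge c\,\kappa^{1+p}\lambda .
$$

*On the same problem, infinite-sample isotropic MPPI has limiting excess stage cost at most $2\lambda$ from every initialization.*

Measured in sampling standard deviations, the basin of the cycle does not shrink as $\kappa$ grows. Adding samples only strengthens the bound on how long the algorithm stays there.

**Avoiding amplification.** The results give three ways to recover a gap of order $\lambda d$:

- Freeze the covariance (Theorem 1).
- Change only its scale, which controls the weighted average gap (Theorem 3a).
- Keep $\lambda\le\beta\sigma_{\min}^2$ (Theorem 2).

The third option costs samples. For $J=\frac12U^\top DU$ sampled at its optimum, the weight $w=e^{-J/\lambda}$ has effective sample fraction

$$
\frac{(\mathbb Ew)^2}{\mathbb Ew^2}=\prod_i\frac{\sqrt{1+2\tau_i}}{1+\tau_i},
$$

where the $\tau_i$ are the eigenvalues of $\Sigma D/\lambda$. When $\lambda\le\beta\sigma_{\min}^2$, each eigenvalue of $D$ equal to $L$ contributes a factor of at most $\sqrt{2/\kappa}$.

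## 6 Limitations and Future Work

These are worst-case results, and they do not conflict with the reported empirical gains of CoVO-MPC. The constants in Theorem 4 are not optimized, and its construction needs very large $\kappa$. Its cycle attracts locally, whereas Theorem 3 holds from every initialization.

The examples in Theorems 3 and 4 exist for every temperature, but their costs are scaled so that $L\sigma_{\max}^2$ is of order $\lambda$. The sharp gap between this regime and $\lambda\le\beta\sigma_{\min}^2$ remains open. It would also be useful to know how slowly the covariance must change to keep the fixed-covariance guarantee.

## References

- Y. Aoyama, M. Jung, A. Ratheesh, E. A. Theodorou. Beyond pure sampling: Hybrid optimization mechanisms for non-convex model predictive control. arXiv:2606.00737, 2026.
- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Functional Analysis* 22, 1976.
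- A. Durmus, É. Moulines. High-dimensional Bayesian inference via the unadjusted Langevin algorithm. *Bernoulli* 25, 2019.
- M. Fazlyab, S. Sharifi, J. Wang. Model predictive path integral control as preconditioned gradient descent. arXiv:2603.24489, 2026.
- C. Fiedler, G. Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
- M. Fornasier, H. Huang, J. Klemenc, G. Malaspina. From consensus-based optimization to evolution strategies: Proof of global convergence. arXiv:2602.11677, 2026.
- H. Homburger, F. Messerer, M. Diehl, J. Reuter. Optimality and suboptimality of MPPI control in stochastic and deterministic settings. *IEEE Control Systems Letters* 9, 2025.
- C. Lei, D. Nešić, Y. Pu. Finite sample guarantees of MPPI: Suboptimality, sample complexity and closed-loop guarantees. arXiv:2611.22142, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
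- S. Osher, H. Heaton, S. Wu Fung. A Hamilton–Jacobi-based proximal operator. *PNAS* 120, 2023.
- S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports* 361, 2002.
- F. Schramm, F. Nguimatsia Tiofack, N. Perrin-Gilbert, M. Toussaint, J. Carpentier. Variance-reduced model predictive path integral via quadratic model approximation. arXiv:2602.03639, 2026.
- A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming* 161, 2017.
- G. Williams, P. Drews, B. Goldfain, J. M. Rehg, E. A. Theodorou. Aggressive driving with model predictive path integral control. *ICRA*, 2016.
- H. Xue, C. Pan, Z. Yi, G. Qu, G. Shi. Full-order sampling-based MPC for torque-level locomotion control via diffusion-style annealing. *ICRA*, 2025.
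- Z. Yi, C. Pan, G. He, G. Qu, G. Shi. CoVO-MPC: Theoretical analysis of sampling-based MPC and optimal covariance design. *L4DC*, 2024. arXiv:2401.07369.

## Appendix A. Proof Details

Dividing $J$ by $\lambda$, we assume $\lambda=1$ throughout. We use four standard facts.

- **(F1)** If $J\in\mathcal F(\beta,L)$ and $e=\nabla J(x)-\nabla J(w)$, then $\langle e-\beta(x-w),\,L(x-w)-e\rangle\ge0$ (Nesterov, 2004, Theorem 2.1.12).
- **(F2)** If $A\succ0$ and $V(x)-\frac12x^\top Ax$ is convex, the density proportional to $e^{-V}$ has covariance at most $A^{-1}$ (Brascamp and Lieb, 1976).
- **(F3)** A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$ (the Gaussian Poincaré inequality).
- **(F4)** An average of $N$ i.i.d. centered variables with $2k$-th moment $M$ has $2k$-th moment at most $C_kMN^{-k}$ (the Marcinkiewicz–Zygmund inequality).

### A.1 Proof Details for the Upper Bounds

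Put $P=\Sigma^{-1}$. Let $X$ have density proportional to $\exp(-J(x)-\frac12\|x-U\|_P^2)$. Write $U^+=\mathbb EX=\mathcal T_\Sigma(U)$ and $\bar g=\mathbb E\nabla J(X)$.

**Lemma 6.** *We have $U^+=U-\Sigma\bar g$ and*

$$
J(U^+)-J^*\le\langle\bar g,U^+-U^*\rangle+d. \tag{3}
$$

*For every $w\in\mathbb R^d$,*

$$
\big\langle\bar g-\nabla J(w)-\beta(U^+-w),\ \bar g-\nabla J(w)-L(U^+-w)\big\rangle\le\mathcal E(\Sigma). \tag{4}
$$

*Proof.* Let $Z=X-U^+$ and $W=\nabla J(X)+P(X-U)$. Integration by parts gives $\mathbb EW=0$ and $\mathbb E[WZ^\top]=I$. The first identity says that $U^+=U-\Sigma\bar g$. Hence $\nabla J(X)=\bar g+W-PZ$. Jensen's inequality and convexity now give (3):

$$
J(U^+)-J^*\le\mathbb E\langle\nabla J(X),X-U^*\rangle=\langle\bar g,U^+-U^*\rangle+d-\mathbb E\|Z\|_P^2 .
$$

For (4), work in an eigenbasis of $\Sigma$, and put $a_i=\beta+\sigma_i^{-2}$ and $b_i=L+\sigma_i^{-2}$. Apply (F1) with $x=X$, split each factor into its mean and its centered part, and take expectations. This bounds the left side of (4) by $\sum_i\mathbb E[(W_i-a_iZ_i)(b_iZ_i-W_i)]$. Finally,

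$$
(W_i-a_iZ_i)(b_iZ_i-W_i)=\big(\sqrt{b_i}-\sqrt{a_i}\big)^2W_iZ_i-\big(W_i-\sqrt{a_ib_i}\,Z_i\big)^2,
$$

and $\mathbb E[W_iZ_i]=1$. ∎

*Proof of the upper bounds in Theorem 1.* The Jacobian of $\mathcal T_\Sigma$ is $\operatorname{Cov}(X)P$. By (F2),

$$
0\preceq P^{1/2}\operatorname{Cov}(X)P^{1/2}\preceq(I+\beta\Sigma)^{-1},
$$

which proves the contraction. At the fixed point, $\bar g=0$. Then (3) bounds the cost gap by $d$, and (4) with $w=U^*$ gives $\beta L\|U_\Sigma-U^*\|^2\le\mathcal E(\Sigma)$. ∎

*Proof of Theorem 2.* Put $g^+=\nabla J(U^+)$. Taking $w=U^+$ in (4) gives $\|\bar g-g^+\|^2\le\beta d(\sqrt\kappa-1)^2$. Strong convexity gives $\|g^+\|^2\ge2\beta(J(U^+)-J^*)$. Therefore

$$
\begin{aligned}
J(U)-J(U^+)\ge\langle g^+,\Sigma\bar g\rangle
&\ge\tfrac12\|g^+\|_\Sigma^2-\tfrac12\|\bar g-g^+\|_\Sigma^2\\
&\ge\beta\sigma_{\min}^2\big(J(U^+)-J^*-\Phi\big).
\end{aligned}
$$

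Rearranging proves the recursion. For the last claim, note that

$$
\langle\bar g,U^+-U^*\rangle=\langle P(U-U^+),U^+-U^*\rangle\le\tfrac14\|U-U^*\|_P^2\le\frac{J(U)-J^*}{2\beta\sigma_{\min}^2}.
$$

If $\beta\sigma_{\min}^2\ge1$, then (3) yields $G_{t+1}\le G_t/2+d$. ∎

*Proof of Theorem 3(a).* Since $U_t=U_{t+1}+c_t\Sigma\bar g$, expanding the square and using (3) gives

$$
\|U_t-U^*\|^2_{\Sigma^{-1}}\ge\|U_{t+1}-U^*\|^2_{\Sigma^{-1}}+2c_t(G_{t+1}-d).
$$

Sum over $t<T$ and divide by $2\sum_{t<T}c_t$. ∎

The upper bound in Theorem 4 follows from Theorem 2. Indeed, (2) gives $\operatorname{cond}\Sigma_t\le\kappa^p$ and $\sigma_{\min}^2(\Sigma_t)\ge\alpha^{1/d}\kappa^{-p}$.

### A.2 Proof Details for the Fixed-Covariance Lower Bound

The lower bound in Theorem 1 is trivial if $d=1$ or $L=\beta$, so assume otherwise. Keep the eigenbasis and the numbers $a_i,b_i$ from Lemma 6. Define

$$
q_i=\sqrt{\frac{a_i}{b_i}},\qquad
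h_i=\frac{\beta+Lq_i}{1+q_i}=\sqrt{a_ib_i}-\sigma_i^{-2},\qquad
r_i=\frac{\sqrt{b_i}-\sqrt{a_i}}{\sqrt{\beta L}}.
$$

Then $h_i\in[\beta,L]$, $r_i\le\beta^{-1/2}$, and $R^2:=\sum_ir_i^2=\mathcal E(\Sigma)/(\beta L)$.

**Part 1: The cost.** Let

$$
\Gamma=\Big\{x:x_1\ge\Big(\kappa\sum_{i\ge2}q_ix_i^2\Big)^{1/2}\Big\},\qquad
J(x)=\frac\beta2\|x\|^2+\frac{L-\beta}2\operatorname{dist}(x,\Gamma)^2 .
$$

Since $\Gamma$ is a closed convex cone, $J\in\mathcal F(\beta,L)$ and $U^*=0$.

Given $z=(z_2,\dots,z_d)$, set $k_i=z_i/(1+q_i)$ for $i\ge2$, and $k_1=(\kappa\sum_{i\ge2}q_ik_i^2)^{1/2}$. The vector $n=(-k_1/\kappa,q_2k_2,\dots,q_dk_d)$ is an outward normal to $\Gamma$ at $k$. Thus $k$ is the projection onto $\Gamma$ of the point $k+n=(\rho(z),z)$, where $\rho(z)=(1-1/\kappa)k_1$. It follows that

$$
\nabla J(\rho(z),z)=\beta k+Ln=(0,h_2z_2,\dots,h_dz_d). \tag{5}
$$

**Part 2: A Gaussian approximation.** Let $V$ have independent Gaussian coordinates with variances $(a_ib_i)^{-1/2}\le1/\beta$. Give it the mean $\bar V=(t_0,0,\dots,0)$, where $t_0=\mathbb E\rho(V_2,\dots,V_d)$. Substitution shows that

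$$
\rho(V_2,\dots,V_d)=\Big(\sum_{i\ge2}r_i^2\zeta_i^2\Big)^{1/2}
$$

for independent standard Gaussians $\zeta_i$. By (F3), this variable has variance at most $1/\beta$. Hence $t_0^2\ge R^2-2/\beta$, and so $t_0\ge R-\sqrt{2/\beta}$.

Define $\epsilon(V)=\nabla J(V)-\operatorname{diag}(h)(V-\bar V)$. By (5) and smoothness,

$$
\|\epsilon(V)\|\le L|V_1-\rho(V_2,\dots,V_d)|+L|V_1-t_0|.
$$

Therefore $\bar\epsilon:=(\mathbb E\|\epsilon(V)\|^2)^{1/2}\le3L/\sqrt\beta$.

**Part 3: Comparison with the fixed point.** Drive the following two diffusions with the same Brownian motion, starting each from its stationary law:

$$
\begin{aligned}
dX_s&=-[\nabla J(X_s)+P(X_s-U_\Sigma)]\,ds+\sqrt2\,dB_s,\\
dV_s&=-(\operatorname{diag}(h)+P)(V_s-\bar V)\,ds+\sqrt2\,dB_s .
\end{aligned}
$$

Then $V_s$ has the law of $V$, and $\mathbb EX_s=\mathcal T_\Sigma(U_\Sigma)=U_\Sigma$. The difference $\Delta_s=X_s-V_s$ satisfies

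$$
\dot\Delta_s=-[\nabla J(X_s)-\nabla J(V_s)]-\epsilon(V_s)-P(\Delta_s-\mathbb E\Delta_s).
$$

Since $\mathbb E\langle\Delta_s,P(\Delta_s-\mathbb E\Delta_s)\rangle\ge0$, strong convexity and Young's inequality give

$$
\frac d{ds}\mathbb E\|\Delta_s\|^2\le-\beta\,\mathbb E\|\Delta_s\|^2+\bar\epsilon^2/\beta .
$$

Letting $s\to\infty$ yields $\|U_\Sigma-\bar V\|=\|\mathbb E\Delta_s\|\le\bar\epsilon/\beta\le3\kappa/\sqrt\beta$. Thus $\|U_\Sigma\|\ge R-5\kappa/\sqrt\beta$. ∎

### A.3 Proof Details for Alternating Covariances

Let $f\ge0$ be a convex function on $\mathbb R$ whose derivative is Lipschitz and nonconstant. Let $M_v(a)$ be the mean of a variable $X$ with density proportional to $e^{-f(x)-(x-a)^2/(2v)}$. This function is smooth in $(a,v)$. Differentiation and integration by parts give

$$
M_v(a)=a-v\,\mathbb Ef'(X),\qquad M_v'(a)=\frac{\operatorname{Var}X}{v}=1-\operatorname{Cov}(f'(X),X)\in(0,1). \tag{6}
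$$

If $f$ is $\ell$-strongly convex, then $M_v'\le1/(1+\ell v)$.

**Lemma 7.** *Write $U=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and $\Sigma_ie_1=v_i(1,s_i)$ for $i=0,1$. Suppose that $v_0\ne v_1$ and $s_0\ne s_1$. There are $\ell,c,b_0>0$ such that, for $0<b\le b_0$, alternating $\Sigma_0$ and $\Sigma_1$ on the cost*

$$
J(x,y)=f(x)+\tfrac b2\|y\|^2,\qquad f(x)=\tfrac\ell2(x^2+x_-^2),
$$

*gives $\underline G\ge c/b$ from every $U_0$.*

*Proof.* **Part 1: The first coordinate oscillates.** Let $z(\ell,v)$ be the fixed point of $M_v$. Rescaling $x$ shows that $z(\ell,v)=\ell^{-1/2}z(1,\ell v)$.

Suppose that $z(\ell,v_0)=z(\ell,v_1)$ for every $\ell$. Then $z(1,v)$ is invariant under multiplying $v$ by $v_0/v_1\neq1$. Theorem 1 gives $z(1,v)\to0$ as $v\to0$, so $z(1,1)=0$. But $M_1(0)>0$, because $f(-x)>f(x)$ for $x>0$. This is a contradiction.

Fix $\ell$ for which the two fixed points differ. By contraction, there is a unique pair with $\xi_1=M_{v_0}(\xi_0)$ and $\xi_0=M_{v_1}(\xi_1)$. It satisfies $\xi_0\ne\xi_1$.

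**Part 2: The other coordinates drift.** Let $Q=\operatorname{diag}(0,I)$. Absorbing $e^{-b\|y\|^2/2}$ into $\mathcal N(U,\Sigma_i)$ produces a Gaussian with parameters

$$
\tilde\Sigma_i=(\Sigma_i^{-1}+bQ)^{-1},\qquad \tilde U=U-b\tilde\Sigma_iQU.
$$

Define $\tilde v_i,\tilde s_i,\tilde\xi_i$ from the $\tilde\Sigma_i$ as above. They converge to $v_i,s_i,\xi_i$ as $b\to0$.

The remaining weight $e^{-f(x)}$ does not change the conditional law of $y$ given $x$. Hence, with $i=t\bmod2$,

$$
\begin{aligned}
x_{t+1}&=M_{\tilde v_i}(x_t)+O(b\|y_t\|),\\
y_{t+1}&=y_t+\tilde s_i(x_{t+1}-x_t)+O(b\|y_t\|).
\end{aligned}
$$

The implied constants are independent of $U_t$ and of small $b$.

Put $\varepsilon_t=|x_t-\tilde\xi_{t\bmod2}|$ and $S_T=\sum_{t<T}\|y_t\|$. The first equation gives $\varepsilon_{t+1}\le\theta\varepsilon_t+O(b\|y_t\|)$ for a fixed $\theta<1$. Thus $\sum_{t\le T}\varepsilon_t=O(\varepsilon_0+bS_T)$. Summing the second equation up to an even time $T$ gives

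$$
y_T-y_0=\tfrac T2(\tilde s_0-\tilde s_1)(\tilde\xi_1-\tilde\xi_0)+O(\varepsilon_0+bS_T).
$$

By Theorem 2, $y_T$ is bounded in $T$. For small $b$, the coefficient of $T$ is bounded away from zero. Therefore $\liminf_TS_T/T\ge c'/b$ for some $c'>0$. Since $G_t\ge\frac b2\|y_t\|^2$, the Cauchy–Schwarz inequality gives $\underline G\ge c'^2/(2b)$. ∎

*Proof of Theorem 3(b).* Almost every unit vector $a$ satisfies $a^\top\Sigma_0a\ne a^\top\Sigma_1a$ and is not an eigenvector of $\Sigma_0^{-1}\Sigma_1$. Rotate such a vector to $e_1$. Then $v_0\ne v_1$ and $s_0\ne s_1$. Apply Lemma 7 with $b=2\ell/\kappa$. For $\kappa\ge2$, its cost lies in $\mathcal F(b,2\ell)$. ∎

*Proof of Theorem 3(c).* In dimension two, let $S_0=I$. Let $S_1$ have eigenvectors $(1,\pm1)$ with eigenvalues $2^{\pm1/2}$. Lemma 7 applies to this pair and supplies absolute constants $\ell,c,b_0$.

Put $\delta^2=2/K$, $E=\operatorname{diag}(1,\delta)$ and $\Sigma_i=ES_iE$. These covariances have equal determinants and condition numbers at most $K$. Take the cost $f(x)+\frac\beta2y^2$ with $\beta=2\ell/\kappa$, which has condition number $\kappa$.

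In the coordinates $(x,y/\delta)$, the iteration is that of Lemma 7 with $b=\beta\delta^2=4\ell/(\kappa K)$. Hence $\underline G\ge c\kappa K/(4\ell)$ whenever $\kappa K\ge4\ell/b_0$. Finally, take $d/2$ copies with block-diagonal covariances. Their updates decouple, and their gaps add. ∎

### A.4 Proof Details for the Hessian Rules

We prove the lower bound in Theorem 4. The construction has a nondegenerate limit as $\kappa\to\infty$ after one coordinate is rescaled. We find an attracting cycle in that limit and show that it persists.

**Part 1: A one-dimensional cycle.** Start with $f(x)=\frac32x_-^2$. Let $v_0=1$ and $v_1=1/64$, and define

$$
\xi_1=\mu:=M_1(0),\qquad F_1=\mu/2,\qquad \xi_0=M_{v_1}(\xi_1-v_1F_1),\qquad F_0=\xi_0 .
$$

By construction,

$$
M_{v_i}(\xi_i-v_iF_i)=\xi_{1-i},\qquad i=0,1. \tag{7}
$$

The density defining $M_1(0)$ is proportional to $e^{-x^2/2}$ for $x>0$ and to $e^{-2x^2}$ for $x<0$. Its first three moments are $\mu=1/\sqrt{2\pi}$, $3/4$ and $5\mu/2$. Its third central moment is therefore $\mu_3=\mu/4+2\mu^3>0$.

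By (6), $\xi_0=\mu-v_1\mu/2+3v_1\mathbb EX_-$, where the expectation is under the density defining $\xi_0$. The weight $e^{-f}$ is nondecreasing and $x_-$ is nonincreasing, so weighting can only decrease $\mathbb EX_-$. The unweighted Gaussian has positive mean. Hence $0\le\mathbb EX_-\le\sqrt{v_1/(2\pi)}=\mu/8$. We conclude that

$$
0<\mu/2<\xi_0<\mu,\qquad \mu_3>0. \tag{8}
$$

Now convolve $f$ with a smooth probability density on a short interval $[-\epsilon,0]$, and redefine the numbers above by the same formulas. Identity (7) still holds. For small $\epsilon$, so does (8), by dominated convergence. The new $f$ is smooth and nonnegative, vanishes on $[0,\infty)$, and satisfies $0\le f''\le3$.

The density defining $M_v(\xi_0-vF_0)$ is proportional to $\exp(-f(x)-F_0x-(x-\xi_0)^2/(2v))$. Differentiating at $v=1$ gives

$$
q:=\frac{d}{dv}M_v(\xi_0-vF_0)\Big|_{v=1}
=\tfrac12\operatorname{Cov}\big(X,(X-\xi_0)^2\big)
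=\tfrac12\mu_3+(\mu-\xi_0)\operatorname{Var}X>0. \tag{9}
$$

**Part 2: The stage cost.** By (8), $F_0>F_1$ and $\xi_1>\xi_0$. Set

$$
g=\sqrt{(F_0-F_1)(\xi_1-\xi_0)/65},\qquad s_i=F_i/g .
$$

In the $(x,Y)$ plane, define the points $A_0=(\xi_0,0)$ and $A_1=(\xi_1,\ s_0(\xi_1-\xi_0)-g)$. Let $\eta_i(x,Y)$ be $Y-s_ix$ plus the constant that makes $\eta_i(A_i)=0$. Since $(s_0-s_1)(\xi_1-\xi_0)=65g$,

$$
\eta_0(A_1)=-g=-g/v_0,\qquad \eta_1(A_0)=-64g=-g/v_1 . \tag{10}
$$

Let $\gamma>0$ be a small constant, fixed in Part 4. Choose smooth convex functions $\phi_0,\phi_1$ that vanish on $(-\infty,-g/2]$. Require their second derivatives to be supported in $[-g/2,g/2]$, to be at most $2$, and to satisfy

$$
\phi_0''(\eta)=e^{-2\gamma\eta/p},\qquad \phi_1''(\eta)=v_1^{2/p}\qquad\text{near }\eta=0 .
$$

For $0<\delta\le1$, put $\beta=\delta^{2/p}$ and

$$
j(x,y)=f(x)+\frac g\delta y+\frac\beta2(x^2+y^2)+\delta^2\sum_{i=0}^1\phi_i\big(\eta_i(x,y/\delta)\big).
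$$

A constant can be added to make $j$ nonnegative without affecting the argument. With $n_i=(-\delta s_i,1)^\top$, the Hessian is

$$
\nabla^2j=\beta I+f''e_1e_1^\top+\sum_i\phi_i''\,n_in_i^\top .
$$

Thus $j\in\mathcal F(\beta,L)$ for the constant $L=8+2s_0^2+2s_1^2$. Every large $\kappa=L/\beta$ corresponds to a small $\delta$.

We take $\alpha^{1/d}=\delta$. Other values of $\alpha$ follow by rescaling $U$, since $\mathbf C_p(D)$ is unchanged when $D$ is multiplied by a positive scalar.

Write $Y=y/\delta$. We have $j\ge gY$ everywhere. For small $\delta$, we also have $j(0,-g/(\beta\delta))=-g^2/(2\beta^{1+p})$. Hence, for small $\delta$ and every $(x,Y)$ within distance $1$ of $A_0$ or $A_1$,

$$
j-\min j\ge\frac{g^2}{4\beta^{1+p}}=\frac{g^2}{4L^{1+p}}\,\kappa^{1+p}. \tag{11}
$$

**Part 3: The limiting update.** Suppose that all $H$ blocks are near $A_i$ in the coordinates $(x,Y)$. By (8) and (10), both $f''$ and $\phi_{1-i}''$ vanish there. The Hessian of block $h$ has eigenvalue $\beta$ along $(1,\delta s_i)$. Its eigenvalue along $n_i$ is

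$$
\ell_h=\beta+(1+\delta^2s_i^2)\,\phi_i''(\eta_i(x_h,Y_h)).
$$

Let $\bar\ell$ be the geometric mean of the $\ell_h$, and put $v=\bar\ell^{\,p/2}$ and $w_h=v\ell_h^{-p}$. Rule (2) assigns the variances $v$ and $\delta^2w_h$ to these two directions. In the coordinates $(x,Y)$, block $h$ therefore has covariance

$$
\frac1{1+\delta^2s_i^2}\left[v\binom1{s_i}\binom1{s_i}^{\!\top}+w_h\binom{-\delta^2s_i}{1}\binom{-\delta^2s_i}{1}^{\!\top}\right]
$$

and cost

$$
f(x)+gY+\tfrac\beta2(x^2+\delta^2Y^2)+\delta^2\big(\phi_0(\eta_0)+\phi_1(\eta_1)\big).
$$

Both expressions extend continuously to $\delta=0$, and the covariance stays positive definite. The weight is at most $e^{-gY}$, and derivatives with respect to the current iterate fall only on the Gaussian density. By dominated convergence, the update and its Jacobian are jointly continuous in the iterate and in $\delta\ge0$.

At $\delta=0$, the sampled coordinates $x$ and $\eta_i$ are independent, with variances $v$ and $w_h$. The cost is $f(x)+F_ix+g\eta_i$ plus a constant. The update is therefore

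$$
x_h^+=M_v(x_h-vF_i),\qquad \eta_{i,h}^+=\eta_{i,h}-gw_h. \tag{12}
$$

Near $A_1$, we have $v=v_1$ and $w_h=1/v_1$. Near $A_0$, writing $\eta_h=\eta_{0,h}$ and $\bar\eta=\frac1H\sum_h\eta_h$, we have

$$
v=e^{-\gamma\bar\eta},\qquad w_h=e^{\gamma(2\eta_h-\bar\eta)}.
$$

By (7) and (10), the update exchanges $(A_0,\dots,A_0)$ and $(A_1,\dots,A_1)$.

**Part 4: The limiting cycle attracts.** Let $\theta_i=M_{v_i}'(\xi_i-v_iF_i)$, which lies in $(0,1)$ by (6). Put $\nu=(s_0-s_1)(1-\theta_1)>0$. Linearize two steps of (12) in the coordinates $(x_h,\eta_h)$, using (9) and the fact that $\eta_0-\eta_1+(s_0-s_1)x$ is constant:

$$
\begin{aligned}
dx_h^+&=\theta_0\,dx_h-q\gamma\,d\bar\eta, & dx_h^{++}&=\theta_1\,dx_h^+,\\
d\eta_h^+&=d\eta_h-g\gamma(2\,d\eta_h-d\bar\eta),\qquad & d\eta_h^{++}&=d\eta_h^++\nu\,dx_h^+ .
\end{aligned}
$$

On perturbations whose blocks sum to zero, the two-step Jacobian acts blockwise as $B_\perp$. On perturbations whose blocks are equal, it acts as $B_\parallel$. These matrices are

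$$
B_\perp=\begin{pmatrix}\theta_0\theta_1&0\\ \nu\theta_0&1-2g\gamma\end{pmatrix},\qquad
B_\parallel=\begin{pmatrix}\theta_0\theta_1&-\theta_1q\gamma\\ \nu\theta_0&1-(g+\nu q)\gamma\end{pmatrix}.
$$

For small $\gamma>0$, the eigenvalues of $B_\perp$ lie in $(0,1)$. Those of $B_\parallel$ are real, with one near $\theta_0\theta_1$ and the other near $1$. The second is below $1$ because

$$
\det(I-B_\parallel)=\gamma\,[(1-\theta_0\theta_1)g+\nu q]>0 .
$$

Fix such a $\gamma$. Both matrices then have spectral radius less than one.

**Part 5: The cycle persists.** For every $\delta$, the update of a block depends only on that block and on $\frac1H\sum_h\log\ell_h$, through a function independent of $H$. The update thus preserves the diagonal subspace on which all blocks are equal. Its restriction to this subspace does not depend on $H$. At a diagonal point, the two-step Jacobian again splits into two $2\times2$ matrices $B_\parallel$ and $B_\perp$, which also do not depend on $H$.

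At $\delta=0$, the matrix $I-B_\parallel$ is invertible. By the implicit function theorem, the two-step map has a diagonal fixed point depending continuously on $\delta\in[0,\delta_0]$, for some $\delta_0>0$ depending only on $p$. After decreasing $\delta_0$, both matrices still have spectral radius less than one, and the two orbit points remain distinct and close to $A_0$ and $A_1$.

This is a locally exponentially attracting orbit of period two. Summing (11) over the $H=d/2$ blocks proves Theorem 4 with $c=g^2/(8L^{1+p})$. ∎

### A.5 Proof Details for the Full Algorithm

We prove Corollary 5 in the coordinates $(x,Y)$.

**Part 1: The shift.** The shift is the identity on the diagonal subspace, so it preserves the orbit. On the quotient by that subspace it is nilpotent. Each linearized update acts on the quotient by the same $2\times2$ matrix in every block, and hence commutes with the shift there. The eigenvalues of the shifted two-step Jacobian are therefore those of $B_\parallel$, together with zeros. The orbit remains attracting.

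**Part 2: Finite samples.** Let $\bar U$ be the orbit point near $(A_0,\dots,A_0)$. For each $\delta\in[0,\delta_0]$, choose a norm in which the shifted two-step Jacobian at $\bar U$ has norm less than one. A small closed ball around $\bar U$ is mapped into a strictly smaller concentric ball. Hence, for some $\epsilon>0$, the ball is mapped into itself even if each of the two updates is perturbed by at most $\epsilon$. Take the ball and $\epsilon$ small enough that (11) holds for every block of both outputs.

By continuity, the same ball and a slightly smaller $\epsilon$ work for nearby $\delta$. Compactness of $[0,\delta_0]$ then gives a starting radius and a tolerance $\epsilon$ independent of $\delta$. By the covariance formula in Part 3 of A.4, the norm $\|\cdot\|_{\bar\Sigma^{-1}}$ is uniformly equivalent to the Euclidean norm in these coordinates.

On these neighborhoods, the sampling means and covariances range over compact sets. The weight satisfies $0<e^{-J}\le e^{-g\sum_hY_h}$. Thus the weight and the weighted sample have uniformly bounded moments of every order. By continuity, the expected weight is uniformly bounded below.

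Apply (F4) and Markov's inequality to the numerator and denominator of the sample average. Conditionally on the past, an update differs from its infinite-sample value by more than $\epsilon$ with probability at most $CN^{-k}$, where $C$ depends only on $p,H,k$. A union bound over $T$ updates, together with (11), proves the claim.

**Part 3: Isotropic MPPI.** With $\Sigma=\sigma^2I$, each block is updated by the two-dimensional map $\mathcal T_{\sigma^2I}$ for the cost $j$. The last block iterates this map and converges to its fixed point by Theorem 1. Each other block is the image of its successor at the previous time, so it converges to the same point. By Theorem 1 with $d=2$, the excess stage cost at that point is at most $2\lambda$. ∎
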